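# A Short Proof of the Privacy-Utility Tradeoff in Rank-Preserving Dataset Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shariatnasab, Shirani and Iyengar gave inner and outer bounds on the rank distortion and identity leakage that are achievable when a binary dataset is released through a memoryless channel. Their argument rests on a multivariate Berry–Esseen theorem and on a theorem about the output statistics of good channel codes. We give a short proof that uses neither. An exact identity for the effect of adding one column shows that the expected Kendall distance increases to its Gaussian limit, and that the gap is at most half the probability of a tie. This proves the inner bound with all of its error terms removed. Two other parts of the original statement need attention. The outer bound is true but vacuous, so we also prove an effective one. The limiting formula is false when the numbers of rows and queries stay fixed, and we prove it under conditions that are necessary and sufficient.

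## I. Introduction

Noise added to a dataset before its release makes it harder to match a row with a fingerprint of a user's activity, as in the attack of [2]. The same noise disturbs the ranking of the rows. Shariatnasab, Shirani and Iyengar [1] measure the first effect by mutual information and the second by Kendall's distance [3]. Their main result, [1, Theorem 1], bounds the set of achievable pairs of costs and states its limit for large datasets.

The proof in [1] is the only one we know. For the rank distortion, it whitens a two-dimensional sum, applies Raič's Berry–Esseen theorem for convex sets [4], and estimates eigenvalues and third moments. For the leakage, it invokes a theorem of Polyanskiy and Verdú [5]. We compare datasets with $m$ and $m+1$ columns instead. The increments of the distortion are nonnegative, and their upper bounds telescope. The ordinary central limit theorem, with no rate, is used only to identify the limit. The leakage is handled by the chain rule and Jensen's inequality.

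The closest result we know to our distortion bound concerns the majority function. For nonnegative correlation, its noise stability decreases to the Gaussian value as the odd number of voters grows, as one shows from its Fourier coefficients [6, Ch. 5]. Our argument is different and allows biased bits, asymmetric channels and ties. It uses exchangeability of the steps of a walk, a classical device of fluctuation theory [7]. We have not found the identity (8) below in the literature. The leakage estimates use known ideas: the leakage is the contrastive information bound of [8], [9] with its optimal critic, and our Jensen step is standard in channel resolvability [10].

The contributions are as follows:

- We prove both inclusions of [1, Theorem 1] as stated there. The inner bound holds with no error terms.
- We show that the outer region of [1] excludes no point, and give an effective converse that is uniform over test-channels.
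- We prove the limiting formula of [1] in exactly the regimes where it is true. With the numbers of rows and queries fixed, it fails unless the fingerprint is independent of the data.
- For each fixed nondegenerate channel, we improve the distortion error from $O(m^{-1/2})$ to $O(m^{-1})$.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\operatorname{sgn}0=0$. The indicator of an event is $\mathbb 1(\cdot)$. Sans-serif letters denote matrices.

## II. Problem Formulation

We use the binary single-letter model of [1].

**Original and Obfuscated Datasets:** The original dataset $\mathsf X$ is an $n\times m$ matrix of independent and identically distributed (IID) bits with law $P_X$, where $n\ge2$ and $0<P_X(1)<1$. Each bit passes independently through a binary test-channel $P_{Y|X}$, which gives $\mathsf Y$.

**Privacy Objective:** A victim $U$ is uniform on $[n]$ and independent of $(\mathsf X,\mathsf Y)$. The attacker observes $q\le m$ fixed, distinct positions of row $U$ of $\mathsf X$ through a memoryless binary channel $P_{F|X}$, whose noise is independent of everything else. The result is the fingerprint $F^q$. Put

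$$L\triangleq\tfrac1q I(U;F^q,\mathsf Y),\qquad J\triangleq I(Y;F),$$

where $J$ is computed under the Markov chain $Y\leftrightarrow X\leftrightarrow F$. The leakage $L$ does not depend on $m$.

**Rank-Preservation Objective:** Rows are ranked by their sums. As in [1, Definition 1], ties are broken by index: for $i<i'$, row $i$ has the larger rank exactly when its sum is strictly larger.

**Definition 1 (Rank Distortion).** The distance $d_{KRCC}$ is the number of unordered pairs of rows that $\mathsf X$ and $\mathsf Y$ rank in opposite orders, divided by $n(n-1)$. We write $d_m\triangleq\mathbb E(d_{KRCC})$.

**Definition 2 (Achievable Region).** The region $\mathcal R$ is the set of pairs $(\epsilon,\delta)$ such that some test-channel has $L<\epsilon$ and $d_m<\delta$.

As in [1, Definition 4], we take $\epsilon>0$ throughout. Limits of regions are taken in Hausdorff distance.

## III. Characterizing the Privacy-Utility Tradeoff

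Let $(N_1,N_2)$ be a centered Gaussian pair with covariances

$$\sigma_{1,1}=2\operatorname{Var}X,\qquad \sigma_{2,2}=2\operatorname{Var}Y,\qquad \sigma_{1,2}=-2\operatorname{Cov}(X,Y),$$

and put $Q\triangleq P(N_1\le0,N_2\le0)$. The remaining constants of [1] are

$$C=42\sqrt[4]2+16,\qquad \lambda^*=\min(\sigma_{1,1},\sigma_{2,2})-|\sigma_{1,2}|,\qquad \theta=\frac4{\sqrt{\lambda^*}},$$

$$\gamma=2P(X=Y)P(X\ne Y)+2^{5/2}\big(P_{X,Y}(0,0)P_{X,Y}(1,1)+P_{X,Y}(0,1)P_{X,Y}(1,0)\big),$$

and $\zeta=(\max J-\frac{\log n}q)^+$. We take this maximum over test-channels, so it equals $I(X;F)$ by data processing. The two inclusions below use only $\zeta\ge0$. The regions of [1] are

$$\begin{aligned}
\mathcal R_{in}&=\bigcup_{P_{Y|X}}\Big\{(\epsilon,\delta):\ \epsilon\ge J+\zeta+b\frac{\log^{3/2}m}{\sqrt m},\ \ \delta\ge Q+\frac{C\theta\gamma}{\sqrt m}\Big\},\\
\mathcal R_{out}&=\bigcup_{P_{Y|X}}\Big\{(\epsilon,\delta):\ \epsilon\ge J,\ \ \delta\ge Q-\frac{C\theta\gamma}{\sqrt m}\Big\},\\
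\mathcal R_\infty&=\bigcup_{P_{Y|X}}\{(\epsilon,\delta):\ \epsilon\ge J,\ \ \delta\ge Q\}.
\end{aligned}$$

The first two unions run over the channels for which $\theta$ is defined, that is, those with $\lambda^*>0$.

When $Y$ is constant, we redefine $Q$ to be $1/4$ rather than $1/2$. This changes none of the regions: such a channel has $\lambda^*=0$, and an independent fair bit $Y$ already gives $(J,Q)=(0,1/4)$.

**Theorem 1.** Let $u_m$ be the probability that rows 1 and 2 have equal sums both in $\mathsf X$ and in $\mathsf Y$, and let $\eta\triangleq\min(2^q/n,\,3/\sqrt q)$.

(i) For every test-channel, $d_m$ is nondecreasing in $m$, and

$$0\le Q-d_m\le\frac{u_m}2\le\frac1{3\sqrt{m\sigma_{1,1}}},\tag{1}$$

$$0\le\min\Big(J,\frac{\log n}q\Big)-L\le\eta.\tag{2}$$

Moreover, $L<J$ whenever $J>0$.

(ii) For all $n,m,q$ and every $b\ge0$, we have $\mathcal R_{in}\subseteq\mathcal R\subseteq\mathcal R_{out}$.

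(iii) Let $m\to\infty$, with $n$ and $q$ allowed to depend on $m$. If $n\to\infty$ and $\zeta\to0$, then $\mathcal R\to\mathcal R_\infty$.

*Proof.* See Appendix A. ∎

**Remark 1.** The proof shows that $\mathcal R_{out}$ contains every point. The effective converse comes from part (i), which gives

$$\mathcal R\subseteq\bigcup_{P_{Y|X}}\Big\{(\epsilon,\delta):\ \epsilon>\min\Big(J,\frac{\log n}q\Big)-\eta,\ \ \delta>Q-\frac1{3\sqrt{m\sigma_{1,1}}}\Big\}.$$

The limit in [1, Theorem 1] is stated for $m\to\infty$ alone. The next result shows that the conditions in part (iii) cannot be weakened. They hold, for example, if $n\to\infty$ and $q$ is fixed.

**Theorem 2.** Suppose that $I(X;F)>0$ and that $\mathcal R\to\mathcal R_\infty$ as $m\to\infty$. Then $n\to\infty$ and $\zeta\to0$.

*Proof.* See Appendix B. ∎

If $I(X;F)=0$, then $L=J=0$ for every channel, and (1) gives the limit with no conditions. For fixed $n$ and $q$, (1) shows that the correct limit is $\mathcal R_\infty$ with $J$ replaced by $L$.

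The proof in [1] also asserts the per-channel estimate

$$|d_m-Q|\le C\theta\gamma/\sqrt m.\tag{3}$$

Its third-moment calculation actually gives $\theta^3$ in place of $\theta$. The following corollary compares both versions with (1).

**Corollary 1.** Let $\lambda^*>0$.

(i) The estimate (3) always holds with $\theta^3$ in place of $\theta$. It holds as written if $\sigma_{1,1}\ge1/1560$, but it can fail for sparser data.

(ii) For each fixed $P_{X,Y}$ we have $Q-d_m=O(1/m)$. In particular, (3) holds for all large $m$.

*Proof.* See Appendix C. ∎

## IV. Numerical Examples

### A. Rank Distortion

Let $X$ be uniform and let the test-channel be binary symmetric with crossover probability $1/4$. Then $Q=1/6$. By (1), $Q$ lies in $[d_m,\,d_m+u_m/2]$. Direct enumeration gives the following values.

| $m$ | $d_m$ | $u_m$ | $d_m+u_m/2$ |
|---|---|---|---|
| 1 | $7/64\approx0.109$ | $5/16$ | $17/64\approx0.266$ |
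| 2 | $551/4096\approx0.135$ | $177/1024$ | $905/4096\approx0.221$ |

### B. Leakage with a Fixed Number of Rows

Let $n=2$ and $q=1$, and let $F=X$ be uniform, so that $\zeta=0$. Release the dataset unchanged. The distortion is zero. The attacker identifies the victim when the two rows differ at the queried position, and otherwise learns nothing. Hence $L=\frac12\log2$ for every $m$, whereas $\mathcal R_\infty$ requires $\epsilon\ge\log2$ at zero distortion.

## V. Conclusion

The finite-length rank estimate follows from an identity for adding one column, and the leakage estimate follows from Jensen's inequality. Together they prove the bounds of [1], supply an effective converse, and determine when the single-letter limiting region is correct.

## Appendix A: Proof of Theorem 1

### 1. Rank distortion

Define

$$(A_j,B_j)\triangleq(X_{1,j}-X_{2,j},\,Y_{1,j}-Y_{2,j}),\qquad W_m=(S_m,T_m)\triangleq\sum_{j=1}^m(A_j,B_j).$$

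The steps are IID and symmetric, and take values in $\{-1,0,1\}^2$. We have $u_m=P(W_m=0)$. Since all pairs of rows have the same law, Definition 1 gives

$$2d_m=P\big(\mathbb 1(S_m>0)\ne\mathbb 1(T_m>0)\big).\tag{4}$$

By symmetry, (4) also holds with $-W_m$ in place of $W_m$. The number of these two events that occur is $2$ if $S_mT_m<0$, is $1$ if exactly one coordinate vanishes, and is $0$ otherwise. Adding the two versions therefore gives

$$4d_m=1-\tau_m-u_m,\qquad\text{where }\tau_m\triangleq\mathbb E(\operatorname{sgn}S_m\operatorname{sgn}T_m).\tag{5}$$

**Adding a column.** Write $(S,T)=W_m$, $(S',T')=W_{m+1}$ and $(A,B)=(A_{m+1},B_{m+1})$. Since $S'-S=A\in\{-1,0,1\}$, we have

$$\operatorname{sgn}S+A\,\mathbb 1(S=0)=\operatorname{sgn}S'-A\,\mathbb 1(S'=0),\tag{6}$$

because both sides equal $\operatorname{sgn}(S+S')$. Multiply (6) by the same identity for $T,T',B$ and take expectations.

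The cross terms on the left vanish, because $(A,B)$ is centered and independent of $W_m$. For those on the right, exchangeability of the steps gives $\mathbb E((A,B)\mid W_{m+1})=W_{m+1}/(m+1)$. Hence

$$\mathbb E\big(A\,\mathbb 1(S'=0)\operatorname{sgn}T'\big)=\tfrac1{m+1}\mathbb E\big(S'\,\mathbb 1(S'=0)\operatorname{sgn}T'\big)=0,$$

and the other cross term vanishes in the same way. What remains is

$$\tau_m+\mathbb E\big(AB\,\mathbb 1(W_m=0)\big)=\tau_{m+1}+\mathbb E\big(AB\,\mathbb 1(W_{m+1}=0)\big).\tag{7}$$

Combining (5) and (7), and conditioning on the last step, we obtain

$$4(d_{m+1}-d_m)=\sum_{z=(z_1,z_2)}P\big((A,B)=z\big)\,(1-z_1z_2)\,\big(u_m-P(W_m=-z)\big).\tag{8}$$

**Telescoping.** We have $W_m=V_1-V_2$, where $V_i$ is the pair of sums of row $i$ in $\mathsf X$ and $\mathsf Y$. These two vectors are IID, so the Cauchy–Schwarz inequality gives

$$P(W_m=-z)=\sum_vP(V_1=v-z)P(V_1=v)\le\sum_vP(V_1=v)^2=u_m.$$

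Thus the last factor in (8) is nonnegative, and its average over $z$ is $u_m-u_{m+1}$. Since $0\le1-z_1z_2\le2$,

$$0\le d_{m+1}-d_m\le\tfrac12(u_m-u_{m+1}).\tag{9}$$

The central limit theorem [11, Theorem 29.5] states that sums of $m$ centered IID vectors with finite covariance, divided by $\sqrt m$, converge in law to the centered Gaussian with that covariance. So $(-S_m,T_m)/\sqrt m$ converges in law to $(N_1,N_2)$.

If $Y$ is not constant, this limit gives no mass to the axes, and (4) yields

$$d_m\to\tfrac12\big(P(N_1<0,N_2<0)+P(N_1>0,N_2>0)\big)=Q.$$

If $Y$ is constant, then $d_m=\frac12P(S_m>0)\to\frac14=Q$. In both cases, summing (9) from $m$ to infinity gives $0\le Q-d_m\le u_m/2$.

**Ties.** The characteristic function of $A$ is $1-\sigma_{1,1}(1-\cos t)$, which is nonnegative because $\sigma_{1,1}\le\frac12$. On $[-\pi,\pi]$ we have $1-\cos t\ge2t^2/\pi^2$. Fourier inversion gives

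$$u_m\le P(S_m=0)\le\frac1{2\pi}\int_{\mathbb R}e^{-2m\sigma_{1,1}t^2/\pi^2}\,dt=\sqrt{\frac\pi{8m\sigma_{1,1}}}.\tag{10}$$

Since $\sqrt{\pi/8}<2/3$, this proves (1).

### 2. Leakage

We may assume that the queried positions are $1,\dots,q$. The bits $F_j$ are IID. Given $(U,\mathsf Y)$, they are independent with laws $P_{F|Y}(\cdot\mid Y_{U,j})$. Hence $I(U,\mathsf Y;F^q)=qJ$. As $U$ is independent of $\mathsf Y$, the chain rule gives

$$qL=I(U;F^q\mid\mathsf Y)=qJ-I(\mathsf Y;F^q).\tag{11}$$

So $L\le J$, and also $qL\le H(U)=\log n$. If $J>0$, then

$$P(F_1=1\mid\mathsf Y)=\frac1n\sum_iP_{F|Y}(1\mid Y_{i,1})$$

is not constant. In that case $I(\mathsf Y;F^q)>0$, so $L<J$.

For the lower bound on $L$, let $\Lambda_i\triangleq\prod_{j\le q}P_{F|Y}(F_j\mid Y_{i,j})/P_F(F_j)$. By symmetry we may condition on $U=1$. Given $F^q$ and row 1 of $\mathsf Y$, each $\Lambda_i$ with $i\ne1$ then has mean $1$. By Jensen's inequality,

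$$I(\mathsf Y;F^q)=\mathbb E\log\Big(\frac1n\sum_i\Lambda_i\Big)\le\mathbb E\log\Big(1+\frac{\Lambda_1}n\Big).\tag{12}$$

We bound the right side in two ways. First,

$$\mathbb E\Lambda_1=\Big(\sum_{y,f}P_{Y|F}(y|f)P_{F|Y}(f|y)\Big)^q\le2^q,$$

where the sum runs over pairs of positive probability. So (12) is at most $2^q/n$.

Second, $\log\Lambda_1$ is a sum of $q$ IID copies of $\log P_{F|Y}(F|Y)-\log P_F(F)$, which has mean $J$. Both logarithms are nonpositive. Each has second moment at most $2$, because $F$ is binary and $x\log^2x\le1$ on $(0,1]$. Their difference thus has second moment at most $4$, so $\mathbb E|\log\Lambda_1-qJ|\le2\sqrt q$. Since $\log(1+e^x)\le x^++1$, the right side of (12) is at most $(qJ-\log n)^++3\sqrt q$.

Substituting these two bounds in (11) proves (2), and completes part (i).

### 3. The regions

**Inner bound.** Suppose that a test-channel places $(\epsilon,\delta)$ in $\mathcal R_{in}$. Then $\delta>Q\ge d_m$ and $\epsilon\ge J$. Either $L<J\le\epsilon$, or $L=J=0<\epsilon$. Hence $(\epsilon,\delta)\in\mathcal R$.

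**Outer bound.** The definition of $\gamma$ says that

$$\gamma=\mathbb E\big((A^2+B^2)^{3/2}\big)\ge\mathbb E(A^2+B^2)=\sigma_{1,1}+\sigma_{2,2}.\tag{13}$$

Take $Y$ independent of $X$, and let $P_Y(1)\downarrow0$. Then $J=0$, $Q=\frac14$ and $\lambda^*\downarrow0$, while $\gamma\ge\sigma_{1,1}>0$. So $\theta\gamma\to\infty$, and $\mathcal R_{out}$ contains every pair with $\epsilon>0$. This completes part (ii).

**Limit.** The regions $\mathcal R$ and $\mathcal R_\infty$ are unions, over the same channels, of quadrants with corners $(L,d_m)$ and $(J,Q)$ respectively. By (1) and (2), their Hausdorff distance in the maximum norm is at most

$$\max\Big(\zeta+\eta,\ \frac1{3\sqrt{m\sigma_{1,1}}}\Big).$$

If $2^q\le\sqrt n$, then $\eta\le n^{-1/2}$. Otherwise $q>\frac12\log_2n$, and $\eta\le3(\frac12\log_2n)^{-1/2}$. So $\eta\to0$ as $n\to\infty$, uniformly in $q$. This proves part (iii). ∎

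## Appendix B: Proof of Theorem 2

Let $L_0$ be the leakage of the identity channel $Y=X$. This channel has zero distortion, so $(L_0,0)$ lies in the closure of $\mathcal R$. If $\mathcal R\to\mathcal R_\infty$, there is therefore a sequence of channels with $Q\to0$ and $J\le L_0+o(1)$.

Let $\rho$ be the correlation coefficient of $X$ and $Y$, with $\rho=0$ for constant $Y$. Sheppard's formula [12] gives $Q=\arccos(\rho)/2\pi$, so $\rho\to1$. For nonconstant bits,

$$\rho^2=\big(P_{Y|X}(1|1)-P_{Y|X}(1|0)\big)\big(P_{X|Y}(1|1)-P_{X|Y}(1|0)\big),$$

and both factors have the sign of $\rho$. Hence the first factor tends to $1$, and the channels converge to the identity. By continuity $J\to I(X;F)$. Since $L_0\le I(X;F)$, it follows that $L_0\to I(X;F)$.

As $L_0\le(\log n)/q$, we get $\zeta\to0$. Suppose that $n$ is bounded along a subsequence. Then so is $q$, because $I(X;F)>0$, and $(n,q)$ is constant along a further subsequence. There $L_0$ is a constant, which is strictly smaller than $I(X;F)$ by Theorem 1(i). This is a contradiction, so $n\to\infty$. ∎

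## Appendix C: Proof of Corollary 1

(i) By (13), $\gamma\ge2\sqrt{\sigma_{1,1}\sigma_{2,2}}$. Since $\lambda^*\le\min(\sigma_{1,1},\sigma_{2,2})$ and $C>65$,

$$C\theta\gamma\ge520\sqrt{\sigma_{1,1}},\qquad C\theta^3\gamma\ge8320/\sqrt{\sigma_{1,1}}.$$

Comparing these with (1) proves the two positive claims.

For the failure of (3), fix $m$, take $X$ and $Y$ independent with $P_X(1)=P_Y(1)=p$, and let $p\to0$. Then $Q=\frac14$ and $d_m\le P(W_m\ne0)\to0$. On the other hand, $\lambda^*=\sigma_{1,1}$ and $\gamma\le2^{3/2}\sigma_{1,1}$, so $\theta\gamma\to0$.

(ii) Let $\alpha\triangleq P(A\ne0,B=0)$ and $\beta\triangleq P(A=0,B\ne0)$. If $Y$ is a function of $X$, then $\lambda^*=0$. So $\lambda^*>0$ forces $P_{X,Y}$ to charge at least three corners of the unit square, which gives $\alpha,\beta>0$.

The characteristic function of $(A,B)$ is the squared modulus of that of $(X,Y)$. Therefore

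$$0\le\mathbb E\cos(sA+tB)\le1-\alpha(1-\cos s)-\beta(1-\cos t).$$

Applying the estimate in (10) in each variable gives $u_m\le\pi/(8m\sqrt{\alpha\beta})$. By (1),

$$0\le Q-d_m\le\frac\pi{16m\sqrt{\alpha\beta}}.\qquad∎$$
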